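\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\title{Bounded working memory is cheap in classical natural deduction, bounded reference distance is not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods of improving the legibility of a formal proof usually permute its steps. We determine what legibility costs when the proof may be rewritten, for classical propositional natural deduction in Fitch style. Let a proof have $n$ steps and weight $W$, where the weight counts the symbols of every step together with those of the statements it cites. There is a constant $c$ with the following properties. For $M>c$ the proof can be rewritten so that at most $M$ statements have to be remembered at any time, with weight $W^{1+1/(M-c)}$. For $c\le K\le n$ it can be rewritten so that no reference spans more than $K$ steps, with weight $nW/K$. Explicit tautologies require weight $W^{1+1/M}$ and $nW/K$ respectively, whatever formulas the new proof uses. All four bounds hold up to polylogarithmic factors. Counted in steps, the worst-case cost of distance $K$ is $\Theta(n\log n/\log K)$. The bounds on weight extend to first-order proofs whose eigenvariables satisfy a regularity condition.
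\end{abstract}

\section{Introduction}

\subsection{Motivations}

A reader follows a proof more easily when the premises of each step are still in working memory. P\k{a}k \cite{Pak} derived from this principle, a form of Behaghel's First Law, five methods of improving legibility (MIL). Two of them bound the distance between a premise and its use: the 3rd MIL bounds the largest distance and the 4th MIL bounds the sum. All five methods search among the topological sortings of a fixed proof graph, and he showed that in their general form they are NP-complete.

Permuting steps has a second limitation, which no algorithm can remove. If the references of an $n$-step proof form a bounded-degree expander, then in every order the distances sum to $\Omega(n^2)$, and at some moment $\Omega(n)$ statements are waiting to be used. An author in this situation writes a different proof. This leads to the question behind the five methods: \emph{does every theorem with a short proof have a short proof that obeys Behaghel's law?}

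The answer depends on how the law is read. A bound on the number of remembered statements can always be met at an almost linear cost, and the sum of distances can be made almost linear at the same time. A constant bound on the largest distance can force a quadratic cost. The lower bounds place no restriction on the size or depth of the formulas in the new proof.

\subsection{Related works}

The hardness results of \cite{Pak} were extended to further criteria in \cite{Pak15}. Fellner and Woltzenlogel Paleo \cite{FW} reorder resolution proofs to save memory. Lindsay, Kaliszyk and Rizkallah \cite{LKR} do this for Metamath proofs, with the number of remembered statements as a model of human working memory. In these works the proof graph is fixed.

In proof complexity the number of remembered statements is called formula space \cite{ABRW}. Trade-offs between space and length are known for restricted systems such as resolution and $k$-DNF resolution \cite{BN,Nor}. In a Frege system constant formula space is always possible, because everything proved so far can be kept in one conjunction, but this can square the size. We are not aware of an earlier trade-off between size and formula space for unrestricted Frege systems or natural deduction.

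The closest predecessors of our upper bounds concern tree-like proofs. A Frege proof with $n$ lines has a tree-like version with $O(n\log n)$ lines, see \cite{Kra,BB}. Je\v{r}\'abek \cite[Theorem B.3 and the following remark]{Jer} showed that the size need only grow by a factor $O(\log^2n)$, and our weight is essentially his inferential size. Bonet and Buss \cite{BB} gave near-linear simulations of proofs with nested boxes, measured in lines. Our Lemma~\ref{tree} obtains Je\v{r}\'abek's bound for proofs with nested boxes. It uses balanced tree decompositions in the manner of Brent \cite{Brent}, and the resulting tree is evaluated in an order like that of Sethi and Ullman \cite{SU}.

The function $n^{1+1/M}$ appears in the work of Bentley and Saxe \cite{BS} as the cost of keeping a growing set in $M$ static structures, and that analogy guides Section~\ref{lower}. The fact that a schematic rule inspects only boundedly many subformulas underlies the classical Frege lower bounds \cite{Buss}. Counting arguments for proof length were used by Urquhart \cite{Urq}, and ours relies on Plotkin's generalization of two terms \cite{Plo}.

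\medskip
Section~\ref{scripts} defines proof scripts and their parameters, and Section~\ref{problems} formulates the rewriting problems. In Section~\ref{trees} we convert scripts to trees, and in Section~\ref{upper} we obtain the upper bounds (Theorems~\ref{upM} and~\ref{upK}). Section~\ref{lower} contains the lower bounds (Theorems~\ref{lowK} and~\ref{lowM}). Section~\ref{steps} treats the number of steps and the sum of distances, Section~\ref{fo} treats first-order proofs, and Section~\ref{concl} concludes.

\section{Script representation of proofs}\label{scripts}

Formulas are built from variables and $\bot$ by $\to$, $\wedge$ and $\vee$. We write $\neg A$ for $A\to\bot$ and $\top$ for $\neg\bot$. The size $|A|$ is the number of nodes of the syntax tree of $A$.

A \emph{rule} consists of finitely many premises, possibly none, and a conclusion that is their tautological consequence. It is applied through its substitution instances. We fix an arbitrary finite set $\mathcal R$ of rules that contains reiteration, modus ponens, introduction and elimination of $\wedge$, introduction of $\vee$, and
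\[
\frac{A\vee B\qquad A\to C\qquad B\to C}{C},\qquad\qquad\frac{\neg\neg A}{A}.
\]
All constants below depend only on $\mathcal R$. Logarithms are binary.

\begin{defi}
A \emph{script} is a sequence of steps $1,\dots,n$ with statements $A_1,\dots,A_n$. Each step is of one of three kinds.
\begin{enumerate}
\item An \emph{assumption} has an arbitrary statement and opens a box.
\item A \emph{discharge} $d$ closes the innermost open box. If this box was opened by $a$, then it consists of the steps $a,\dots,d-1$. The step $d$ refers to $a$ and $d-1$, and $A_d$ is $A_a\to A_{d-1}$.
\item An \emph{inference} applies a rule of $\mathcal R$. It refers to its premises, which are earlier steps that lie in no closed box.
\end{enumerate}
All boxes are closed at the end, and $A_n$ is the \emph{theorem} of the script. The assumptions \emph{in force} at a step are those whose boxes contain it.
\end{defi}

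Rules that usually carry boxes of their own, such as proof by cases, are expressed here by discharges followed by an inference. Frege proofs are the scripts without boxes, for a suitable $\mathcal R$.

The \emph{size} of a script is $\sum_t|A_t|$. Its \emph{weight} is its size plus $|A_s|$ for every reference to a step $s$. Thus the weight is the amount of text that one reads when checking every step.

A reference from $t$ to $s$ has distance $t-s$. The \emph{distance} of a script is the largest distance of a reference, and its \emph{total distance} is the sum of all of them. These are the objectives of the 3rd and 4th MIL.

A step $s$ is \emph{live at time $t$}, where $0\le t\le n$, if $s\le t$ and some step after $t$ refers to $s$, or if $s=t=n$. The \emph{memory} of a script is the largest number of steps that are live at one time. No step of a box is cited after its discharge, and the discharge cites the assumption. Hence
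\begin{equation}\label{force}
\text{if $s$ is live at time $t$, then so is every assumption in force at $s$.}
\end{equation}
The parameters are illustrated in Fig.~\ref{ex}.

\begin{figure}[ht]
\centering
\begin{tabular}{rlll}
 & statement & justification & live steps\\\hline
1 & $\mid\ p\wedge q$ & assumption & 1\\
2 & $\mid\ p$ & $\wedge$e 1 & 1, 2\\
3 & $\mid\ q$ & $\wedge$e 1 & 1, 2, 3\\
4 & $\mid\ q\wedge p$ & $\wedge$i 3, 2 & 1, 4\\
5 & $p\wedge q\to q\wedge p$ & discharge 1, 4 & 5
\end{tabular}
\caption{A script of size 15, weight 29, distance 4, total distance 11 and memory 3.}\label{ex}
\end{figure}

\section{Formulation of the rewriting problems}\label{problems}

We study two problems.

\medskip\noindent\textbf{Rewriting with Bounded Memory}\\
\hspace*{1em}\textsc{Instance}: A script with $n\ge2$ steps and weight $W$, and an integer $M$.\\
\hspace*{1em}\textsc{Task}: Find a short script of the same theorem with memory at most $M$.

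\medskip\noindent\textbf{Rewriting with Bounded Distance}\\
\hspace*{1em}\textsc{Instance}: A script with $n\ge2$ steps and weight $W$, and an integer $K$.\\
\hspace*{1em}\textsc{Task}: Find a short script of the same theorem with distance at most $K$.

\medskip
The 1st MIL of \cite{Pak} asks that many steps cite their immediate predecessor. This is easy to arrange by rewriting. Before an inference $t$ with a premise $s$, insert the statements $A_{t-1}\wedge A_s$ and $A_s$, and let $t$ cite the new copy of $A_s$. Afterwards every step that has references cites its predecessor, and all our parameters have grown by at most a constant factor.

We need two simple tools. A \emph{block} is a sequence of consecutive steps that closes exactly the boxes that it opens.

\begin{lem}\label{macro}
Fix a rule, not necessarily in $\mathcal R$. The conclusion of any instance of it can be derived from the premises by a block of $O(1)$ steps whose weight is linear in the size of the instance.
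\end{lem}
\begin{proof}
By completeness of natural deduction, some block derives the conclusion of the rule itself from its premises. Replace by $\bot$ all variables of the block that do not occur in the rule, and apply the substitution.
\end{proof}

We use this lemma only for finitely many rules, so its constants are uniform.

\begin{lem}\label{refresh}
Let a script with $\ell$ steps be a concatenation of blocks of at most $K/4$ steps each. Suppose that between any two consecutive blocks at most $K/4$ steps are live, with statements of total size at most $V$. Then the theorem has a script of distance at most $K$ with at most $2\ell$ steps, whose weight is larger by $O(\ell V/K)$.
\end{lem}
\begin{proof}
Group the blocks into segments of at most $K/2$ steps, so that all segments but the last have at least $K/4$ steps. Between consecutive segments reiterate the live statements, and redirect later references to the copies. There are at most $4\ell/K$ groups of copies. Each has at most $K/4$ steps and weight at most $2V$. Every reference now stays within one segment and its two neighbouring groups.
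\end{proof}

\section{Tree representation of proofs}\label{trees}

A \emph{derivation tree} is a rooted tree labelled with formulas, in which every node has at most two children and its label follows from their labels by a rule from a fixed finite list. Its size is the sum of the sizes of the labels. We also use rules with more than two premises. Conjoining the premises first reduces them to the binary case at the cost of a constant factor.

In this section we fix a script with $n\ge2$ steps and weight $W$, and construct a derivation tree for $A_n$. We cannot afford to prefix each statement with the assumptions in force, since that can square the size.

\subsection{The tree of cases}

We first regard the script as a refutation of $\neg A_n$ by cases. The \emph{tree of cases} has the nodes $0,1,\dots,n$, and an additional node $a'$ for every assumption $a$. The root is $0$. An inference $t$ is a child of $t-1$. For a box with assumption $a$ and discharge $d$, the nodes $a'$ and $d$ are children of $a-1$, and $a$ is the child of $a'$. The nodes carry the formulas
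\[
F_0=\neg A_n,\qquad F_t=A_t\quad(1\le t\le n),\qquad F_{a'}=\neg A_d .
\]
Every node has at most two children. We count a node among its own ancestors. By induction on $t$, the steps that may be cited just after step $t$ are exactly the steps that are ancestors of $t$.

We assign to every node $u$ a set $R(u)$ of $O(1)$ ancestors:
\begin{center}
\begin{tabular}{lll}
node $u$ & $R(u)$ & children of $u$\\\hline
$u+1$ is an inference & the premises of $u+1$ & $u+1$\\
$u+1$ is an assumption $a$ & $\emptyset$ & $a'$, $d$\\
$u=a'$ & $\{a'\}$ & $a$\\
$u+1$ discharges $a$ & $\{a',u\}$ & none\\
$u=n$ & $\{0,n\}$ & none
\end{tabular}
\end{center}
In each row, the formulas $F_r$ with $r\in R(u)$ imply the disjunction of the formulas of the children, by one of finitely many rules. Here the empty disjunction is $\bot$. The third and fourth rows use $F_{a'}=\neg(A_a\to A_{d-1})$.

For a set $X$ of nodes let $\|X\|=\sum_{u\in X}|F_u|$. Let $w(u)$ be $\|R(u)\|$ plus the sizes of the formulas of the children of $u$. Then $w(u)\ge1$ and $\sum_uw(u)=O(W)$.

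\subsection{Conjunctions}

Number the nodes consecutively from zero. Let $[\emptyset]=\top$ and $[\{u\}]=F_u$. For $|X|\ge2$ let
\[
[X]=[X\cap I_0]\wedge[X\cap I_1],
\]
where $I_0,I_1$ are the halves of the smallest dyadic interval that contains $X$. The formula $[X]$ has size $O(\|X\|+1)$.

\begin{lem}\label{incl}
If $Z\subseteq X\cup Y$, then $[X]\wedge[Y]\to[Z]$ has a derivation tree with $O(|X\cup Y|+1)$ nodes and size $O((\|X\cup Y\|+1)\log n)$.
\end{lem}
\begin{proof}
Let $U=X\cup Y$. If $|U|\le1$, the formula is an instance of one of finitely many tautologies. Otherwise split $X,Y,Z$ by the halves of the smallest dyadic interval containing $U$. Either $[X]=[X_0]\wedge[X_1]$, or $[X]$ equals one of $[X_0],[X_1]$ and the other is $\top$. The same holds for $Y$ and $Z$. Hence the formula follows from the two formulas $[X_i]\wedge[Y_i]\to[Z_i]$ by one of finitely many rules.

Both halves meet $U$, so the recursion has $2|U|-1$ nodes. Its depth is $O(\log n)$, and the labels at each depth have total size $O(\|U\|)$.
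\end{proof}

\subsection{Pieces and their summaries}

A \emph{piece} is a connected set $P$ of nodes of the tree of cases. Its \emph{holes} are the nodes outside $P$ whose parents lie in $P$.

\begin{lem}\label{split}
The tree of cases can be split recursively into single nodes, by cutting one edge of a piece at a time, so that the recursion has depth $O(\log n)$ and every piece has at most three holes.
\end{lem}
\begin{proof}
Let $|P|\ge2$. If $P$ has at most two holes, cut an edge that leaves at most $3|P|/4$ nodes on each side. Such an edge exists in every tree of maximum degree three. Both parts have at most three holes.

If $P$ has three holes, let $z$ be a lowest node of $P$ with at least two holes below it. Each child of $z$ accounts for at most one hole, so exactly two holes lie below $z$. In particular $z$ is not the top of $P$. Cutting above $z$ leaves two pieces with two holes each.

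Thus the number of nodes drops by a factor $3/4$ within every two levels.
\end{proof}

Let $x$ be the top node of a piece $P$. Let $\In(P)$ be the set of ancestors of $x$ that belong to $R(u)$ for some $u\in P$. For a hole $y$, let $\Out(P,y)$ consist of the nodes on the path from $x$ to $y$, including $y$ and excluding $x$. The \emph{summary} of $P$ is
\[
T(P)\;=\;[\In(P)]\to\bigvee_{y\text{ a hole of }P}[\Out(P,y)].
\]
It mentions only the formulas that $P$ uses or introduces. With $w(P)=\sum_{u\in P}w(u)$, each set $X$ occurring in it satisfies $|X|=O(|P|)$ and $\|X\|\le w(P)$.

\begin{lem}\label{tree}
The theorem $A_n$ has a derivation tree with $O(n\log n)$ nodes and size $O(W\log^2n)$, in which every label has size $O(W)$.
\end{lem}
\begin{proof}
We derive $T(P)$ for all pieces of Lemma~\ref{split}. For $P=\{u\}$ we have $\In(P)=R(u)$, and $T(P)$ is an instance of one of finitely many tautologies.

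Let $P$ be cut into an upper piece $P'$ and a lower piece $P''$ with top $z$. An ancestor of $z$ is an ancestor of the top of $P$ or lies in $\Out(P',z)$. Therefore
\begin{align*}
\In(P')&\subseteq\In(P),\\
\In(P'')&\subseteq\In(P)\cup\Out(P',z),\\
\Out(P,y)&=\Out(P',z)\cup\Out(P'',y)\quad\text{for every hole $y$ of $P''$}.
\end{align*}
The other holes of $P$ are the holes $y\ne z$ of $P'$, and for them $\Out(P,y)=\Out(P',y)$.

Lemma~\ref{incl} derives the at most five implications that correspond to the displayed relations. Together with $T(P')$ and $T(P'')$ they imply $T(P)$, even when the bracketed formulas are treated as variables. So $T(P)$ follows by one of finitely many rules.

This adds $O(|P|)$ nodes of total size $O(w(P)\log n)$, each of size $O(w(P))$. The pieces on one level are disjoint and there are $O(\log n)$ levels, which gives the stated bounds. The summary of the whole tree is $\neg\neg A_n$, and one more rule gives $A_n$.
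\end{proof}

\section{Rewriting of proof scripts}\label{upper}

\begin{lem}\label{regs}
There is a constant $c_0$ such that for every integer $h\ge1$, a script with $n\ge2$ steps and weight $W$ can be rewritten into a script of the same theorem with these properties.
\begin{enumerate}
\item It consists of $O(n\log n)$ blocks of at most $c_0$ steps, and every step is cited $O(1)$ times.
\item Its memory is at most $h+c_0$, and also at most $c_0\log n$.
\item The live statements always have total size $O(W\log n)$.
\item Its weight is $O(W^{1+1/h}\log^3n)$, and also $O(nW\log^2n)$.
\end{enumerate}
\end{lem}
\begin{proof}
We evaluate the tree of Lemma~\ref{tree} recursively, with one block from Lemma~\ref{macro} for each node. At a node with two children we first evaluate the child with more descendants. Its label is \emph{pending} while the other child is evaluated. Each pending label at least halves the number of nodes in the current subtree, so $O(\log n)$ labels are pending at any time.

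Choose $B=O(W^{1/h})$ so that every label has size less than $B^h$. We keep $h$ stacks, and put a pending label $A$ on the stack $j$ for which $B^{j-1}\le|A|<B^j$. A nonempty stack is stored as a single statement $C_1\wedge(C_2\wedge\cdots)$. A push is at most one $\wedge$-introduction, and a pop is at most two $\wedge$-eliminations. Pending labels are needed in the reverse of the order in which they were stored, so the required label is always on top of its stack.

Only the nonempty stacks and $O(1)$ further statements are live. This gives (1)--(3). Every statement has size $O(W\log n)$, which gives the second bound in (4).

When $A$ is pushed or popped, its stack holds $O(\log n)$ formulas, each of size less than $B|A|$. The operation therefore has weight $O(B|A|\log n)$. Each node is pushed at most once, and the labels have total size $O(W\log^2n)$. The blocks for the nodes have weight $O(W\log^2n)$ in total. This gives the first bound in (4).
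\end{proof}

All the constructions above take polynomial time. Let $c$ be a sufficiently large constant.

\begin{thm}\label{upM}
For every $M>c$, a script with $n\ge2$ steps and weight $W$ can be rewritten in polynomial time into a script of the same theorem with memory at most $M$ and weight
\[
O\big(W^{1+1/(M-c)}\log^3n\big).
\]
The new script has $O(n\log n)$ steps and total distance $O(Mn\log n)$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{regs} with $h=M-c$. The distance of a reference to $s$ is at most the number of times at which $s$ is live, and $s$ is cited $O(1)$ times. So the total distance is $O(M)$ times the number of steps.
\end{proof}

In particular, for every $\varepsilon>0$ a constant memory is compatible with weight $O(W^{1+\varepsilon})$, and memory $O(\log W)$ is compatible with weight $O(W\log^3n)$.

\begin{thm}\label{upK}
For $c\le K\le n$, a script with $n$ steps and weight $W$ can be rewritten in polynomial time into a script of the same theorem with distance at most $K$, with $O(n\log n)$ steps, and with weight
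\[
O\Big(\frac{nW}{K}\log^3n\Big).
\]
\end{thm}
\begin{proof}
If $K\ge4c_0\log n$, apply Lemma~\ref{regs} with $h=\lceil\log W\rceil$, which gives weight $O(W\log^3n)$. Otherwise apply it with $h=1$, which gives weight $O(nW\log^2n)$. In both cases the weight is within the stated bound and the memory is at most $K/4$. Now apply Lemma~\ref{refresh}. It adds weight $O(nW\log^2n/K)$.
\end{proof}

\section{The lower bounds}\label{lower}

Let $\beta_i$ be the formula $p_i\to p_i$, and let $\tau_m$ be a balanced conjunction of $\beta_1,\dots,\beta_m$, where $m\ge2$. It has an obvious script with $3m-1$ steps and weight $O(m\log m)$. In this section we fix an arbitrary script of $\tau_m$, with $\ell$ steps and size $S$. We bound $S$ from below, and hence also the weight.

\subsection{A measure of progress}

Let $v_0$ be the valuation that makes all variables true. For $1\le i\le m$ define $v_i$ by the same recursion on formulas, with the single exception $v_i(\beta_i)=0$. Then $v_i(\tau_m)=0$. The set
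\[
D(A)=\{i: v_i(A)\ne v_0(A)\}
\]
contains only indices $i$ for which $\beta_i$ is a subformula of $A$. So $|D(A)|\le|A|$.

A step $s$ \emph{excludes} $i$ if $v_i$ makes $A_s$ false and all assumptions in force at $s$ true. By soundness no step excludes $0$. Let $X_s$ be the set of indices that $s$ excludes, and put
\[
E_t=\bigcup_{s\text{ live at time }t}X_s,\qquad e(t)=|E_t|.
\]
We have $e(0)=0$ and $e(\ell)=m$.

\begin{lem}\label{slow}
There is a constant $\kappa\ge1$ such that $e(t)\le e(t-1)+\kappa$ for $1\le t\le\ell$.
\end{lem}
\begin{proof}
Say that an inference \emph{touches} $i$ if its substitution maps some non-variable subformula of its rule to $\beta_i$. A discharge touches $i$ if its statement is $\beta_i$. A step touches at most $\kappa$ indices, for an integer constant $\kappa$.

Suppose that $t$ excludes $i$ and does not touch it. We claim that $t$ cites a step that excludes $i$. The step $t$ is not an assumption, since an assumption is in force at itself.

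If $t$ is an inference, then $v_i$ evaluates all connectives of the rule classically. Hence some premise is false under $v_i$. The assumptions in force at that premise are in force at $t$, so the premise excludes $i$. If $t$ discharges $a$, then $v_i(A_a)=1$ and $v_i(A_{t-1})=0$, so $t-1$ excludes $i$. This proves the claim.

The steps cited by $t$ are live at time $t-1$, and so are the steps other than $t$ that are live at time $t$. Therefore $t$ touches every index in $E_t\setminus E_{t-1}$.
\end{proof}

\begin{thm}\label{lowK}
Every script of $\tau_m$ with distance at most $K$ has size at least $m^2/(4\kappa K)$.
\end{thm}
\begin{proof}
If $s$ excludes $i$, then $v_i$ differs from $v_0$ on $A_s$ or on an assumption in force at $s$. By \eqref{force}, the statements live at time $t$ thus have total size at least $e(t)$. They all occur among the steps $t-K+1,\dots,t$.

By Lemma~\ref{slow}, we have $\ell\ge m/\kappa$, and $e(\ell-jK)\ge m/2$ for every integer $j$ with $0\le j\le m/(2\kappa K)$. This gives at least $m/(2\kappa K)$ disjoint groups of steps, each of size at least $m/2$.
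\end{proof}

\subsection{Bounded memory}

For bounded memory this argument is not enough, because a long statement can stay live without being repeated. Moreover, under a long assumption a short statement can exclude many indices. We show that steady progress nevertheless requires a separate live statement on each of many time scales.

Suppose that the script has memory at most $M$. An interval of times $[a,b]$ has \emph{gain} $e(b)-e(a)$ and \emph{cost} $\sum_{a<t\le b}|A_t|$. A step \emph{spans} the interval if it is live at all its times.

\begin{lem}\label{zoom}
Let an interval have gain $g$ and cost at most $\rho g$, where $\rho\ge1$. Suppose that $\theta=g/(400M^3\rho)$ is at least $\kappa$. Then some subinterval has gain $g'\ge\theta$, has cost at most $(1+1/M)\rho g'$, and is spanned by strictly more steps.
\end{lem}
\begin{proof}
Let $O$ be the set of steps that span the given interval $[a,b]$, and let $\sigma=g/(32M^2)$.

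\emph{Step 1.} Call a step outside $O$ \emph{notable} if it is live at time $a$, or if it lies in $(a,b]$ and its statement has size greater than $\sigma$. There are at most $M+32M^2\rho$ notable steps, and each is live during an interval of times. So $[a,b]$ divides into $r\le67M^2\rho$ runs of consecutive times, on each of which the set of live notable steps is constant. Call a run \emph{good} if this set is nonempty, and \emph{bad} otherwise. A subinterval of a good run is spanned by $O$ and by at least one more step.

\emph{Step 2.} We show that on bad runs $e$ stays close to two fixed values. Let $X=\bigcup_{s\in O}X_s$. Let $U$ be the set of indices $i\ge1$ for which $v_i$ makes all assumptions in $O$ true. These assumptions are in force at every step of $(a,b]$.

Let $t$ belong to a bad run. The live steps outside $O$ form a set $Y\subseteq(a,b]$ of at most $M$ steps, each with a statement of size at most $\sigma$. Hence $D=\bigcup_{s\in Y}D(A_s)$ has at most $M\sigma$ elements.

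Take $s\in Y$. By \eqref{force}, the assumptions in force at $s$ are the assumptions in $O$ and some members of $Y$. For $i\notin D$, the values of $v_i$ on the statements of $Y$ do not depend on $i$. Thus $X_s\setminus D$ is either empty or equal to $U\setminus D$. It follows that outside $D$ the set $E_t$ agrees with $X$ or with $X\cup U$. So $e(t)$ is within $M\sigma$ of $|X|$ or of $|X\cup U|$.

\emph{Step 3.} For each of the $g$ integers $y$ with $e(a)\le y<e(b)$, let $t(y)$ be the last time in $[a,b]$ at which $e$ is at most $y$. The function $t(y)$ is nondecreasing, and by Lemma~\ref{slow}
\[
e(t(y))\le y<e(t(y)+1)\le e(t(y))+\kappa .
\]
Assign $y$ to the run that contains $t(y)$. We discard values of $y$ in three stages. First discard those assigned to bad runs. By Step 2 there are at most $2(2M\sigma+\kappa)$ of them. Next discard those for which $t(y)$ is the last time of its run, at most $\kappa r$ values. Finally discard the values of every run that has fewer than $\theta$ values left. In total we discard at most
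\[
4M\sigma+(2r+2)\theta\le\frac{g}{8M}+\frac{136g}{400M}\le\frac{g}{2M}.
\]

Consider a run that retains $q\ge\theta$ values, of which $y_1$ is the least and $y_2$ the greatest. The run is good and contains the interval $[t(y_1),t(y_2)+1]$, whose gain is at least $y_2+1-y_1\ge q$. These intervals are disjoint. Their gains sum to at least $(1-1/(2M))g$, and their costs sum to at most $\rho g$. For one of them the ratio of cost to gain is therefore at most $\rho/(1-1/(2M))\le(1+1/M)\rho$.
\end{proof}

\begin{thm}\label{lowM}
Every script of $\tau_m$ with memory at most $M$ has size at least
\[
\frac{m^{1+1/M}}{1200\,\kappa M^3}.
\]
\end{thm}
\begin{proof}
Let $\rho_0=S/m\ge1$ and $\Lambda=1200M^3\rho_0$. Suppose that $m/\Lambda^M\ge\kappa$. Starting from $[0,\ell]$, we apply Lemma~\ref{zoom} $M$ times, with $\rho_j=(1+1/M)^j\rho_0\le3\rho_0$ after $j$ applications. At that point the gain is at least $m/\Lambda^j$, so the hypothesis on $\theta$ holds each time.

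The final interval has positive gain and is spanned by $M$ steps. No other step can be live during it, so $e$ is constant there. This is a contradiction. Hence $\Lambda>(m/\kappa)^{1/M}\ge m^{1/M}/\kappa$, which is the claim.
\end{proof}

Since $\tau_m$ has a script with $n=3m-1$ and $W=O(m\log m)$, Theorem~\ref{upK} is optimal up to a polylogarithmic factor. Theorem~\ref{upM} is optimal up to such a factor and the additive constant in $M$.

\section{The number of steps}\label{steps}

The abstract proof graphs of \cite{Pak} ignore the sizes of statements. In that measure we can determine the cost of locality up to a constant factor.

Fix a bracketing $C$ of a conjunction of $m\ge2$ formulas. For a permutation $\pi$ let
\[
\varphi_\pi\;=\;C(p_1,\dots,p_m)\to C(p_{\pi(1)},\dots,p_{\pi(m)}).
\]
As in Fig.~\ref{ex}, it has a script with $3m-1$ steps. The \emph{skeleton} of a script records the kind, the rule and the ordered references of each step, without the statements.

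\begin{lem}\label{skel}
If $\pi\ne\pi'$, then no script of $\varphi_\pi$ has the same skeleton as a script of $\varphi_{\pi'}$.
\end{lem}
\begin{proof}
Let $\bot\sqcap\bot=\bot$, and $(A\circ B)\sqcap(A'\circ B')=(A\sqcap A')\circ(B\sqcap B')$ for each binary connective $\circ$. In all other cases let $A\sqcap A'$ be a variable $x_{A,A'}$, different for different pairs. For a formula $\Phi$ and substitutions $s,s'$, induction gives $\Phi s\sqcap\Phi s'=\Phi(s\sqcap s')$.

Hence applying $\sqcap$ step by step to two scripts with the same skeleton gives a script. Its theorem $\varphi_\pi\sqcap\varphi_{\pi'}$ would be a tautology. But this formula is false when $x_{p_i,p_j}$ is made true exactly for $i=j$.
\end{proof}

\begin{lem}\label{kary}
For $c\le K\le n$, a theorem with an $n$-step script has a script of distance at most $K$ with $O(n\log n/\log K)$ steps.
\end{lem}
\begin{proof}
Let $k$ be the largest power of two with $k^2\le K/c_1$, where $c_1$ is a large constant. We may assume $k\ge2$, since Theorem~\ref{upK} covers bounded $K$. In the summaries we replace $[X]$ by the list $\langle X\rangle=F_{u_1}\wedge(F_{u_2}\wedge(\cdots\wedge\top))$, where $u_1<u_2<\cdots$ are the elements of $X$.

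If $|P|\le k^2$, we derive $T(P)$ by one block of $O(|P|)$ steps. It assumes and splits $\langle\In(P)\rangle$, follows the cases of $P$ in nested boxes, and assembles the required list at each of the at most three holes.

If $|P|>k^2$, we descend $\log k$ levels in the decomposition of Lemma~\ref{split} and get at most $k$ pieces $P_j$. We derive their summaries recursively. All summaries waiting to be used are kept on one stack statement.

Call $\In(P)$ and the sets $\Out(P_j,z)$ \emph{sources}. Call the sets $\In(P_j)$ and $\Out(P,y)$ \emph{targets}. There are $O(k)$ of each, with $O(|P|)$ elements in total. Each target $Y$ is covered by its \emph{available} sources, which are pairwise disjoint. These are $\In(P)$ and the sets $\Out(P_i,z)$ that make up the path from the top of $P$ to the top of $P_j$, or to $y$. Let $\Gamma_Y$ be the conjunction of their lists.

Under a fixed antecedent, an element can be popped from a list or pushed on it in $O(1)$ steps, by Lemma~\ref{macro}. For each source $X$, start from $\langle X\rangle\to\langle X\rangle$ and pop the elements in order. Push each element on a separate list for every target that contains it and to which $X$ is available. This gives implications from $\langle X\rangle$ to the reversed lists of the sets $X\cap Y$. For each target $Y$, strengthen the antecedents of its implications to $\Gamma_Y$. Then merge the lists, always popping the largest remaining element, to obtain $\Gamma_Y\to\langle Y\rangle$. All this takes $O(|P|+k^2)$ steps.

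One block of $O(k^2)$ steps now derives $T(P)$ from these implications and the summaries $T(P_j)$, by cases along the tree of the pieces $P_j$.

Thus each piece costs $O(|P|)$ steps apart from the recursion, whose depth is $O(\log n/\log k)$. The memory and the lengths of the blocks are $O(k^2)$, which is at most $K/4$ when $c_1$ is large. Lemma~\ref{refresh} completes the proof.
\end{proof}

\begin{thm}\label{count}
Consider the theorems that have scripts with at most $n$ steps. For $c\le K\le n$, the number of steps needed to prove them with distance at most $K$ is $\Theta(n\log n/\log K)$ in the worst case. The total distance needed to prove them is $\Theta(n\log n)$ in the worst case.
\end{thm}
\begin{proof}
The upper bounds are Lemma~\ref{kary} and Theorem~\ref{upM} with constant $M$. For the lower bounds take $m=\lfloor n/3\rfloor$. By Lemma~\ref{skel}, the formulas $\varphi_\pi$ need $m!$ different skeletons. There are $K^{O(L)}$ skeletons with at most $L$ steps and distance at most $K$. So some $\varphi_\pi$ needs $\Omega(m\log m/\log K)$ steps.

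In a script of total distance at most $T$, delete the steps other than the last that neither cite nor are cited. At most $2T+1$ steps remain, and no distance increases. Writing distances in unary describes the remaining skeleton with $O(T)$ bits. So some $\varphi_\pi$ needs $T=\Omega(m\log m)$.
\end{proof}

\section{First-order proofs}\label{fo}

First-order scripts have the additional rules
\[
\frac{\forall xA}{A(t)},\qquad\frac{A(t)}{\exists xA},\qquad\frac{A(z)}{\forall xA},\qquad\frac{\exists xA\qquad A(z)\to C}{C}.
\]
The eigenvariable $z$ may not occur in the quantified formula, in $C$, or in an assumption in force. Eigenvariables need no boxes of their own. As in \cite{Pak}, the use of a variable is not a reference.

Erase all quantifiers and replace each atom by its predicate symbol. This turns the four rules into reiteration and modus ponens, keeps the references, and does not increase the size. Hence \emph{all our lower bounds hold for first-order scripts}.

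Call a script \emph{regular} if its inferences with eigenvariables can be listed so that their eigenvariables $z_1,z_2,\dots$ are distinct, and $z_j$ occurs neither in the theorem nor in the quantified formulas of the first $j$ inferences. Proofs that confine every eigenvariable to its own box, as in \cite{Pak}, are regular after renaming: list the boxes in the order of opening.

\begin{thm}
Theorems~\ref{upM} and~\ref{upK} hold for regular first-order input scripts, with a larger constant $c$ and with $\log^5n$ in place of $\log^3n$.
\end{thm}
\begin{proof}
Form a list $G_0,\dots,G_m$, with $m\le n$ and total size $O(W)$. It starts with $G_0=\neg A_n$. Next come the formulas $A(z_j)\to\forall xA$ or $\exists xA\to A(z_j)$ of the inferences with eigenvariables, in the order given by regularity. Last come the formulas $\forall xA\to A(t)$ or $A(t)\to\exists xA$ of the other quantifier inferences. The variable $z_j$ does not occur in $G_i$ for $i<j$.

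For $j\ge1$ we can derive $\bot$ from $\neg G_j$ in $O(1)$ steps of weight $O(|G_j|)$, provided that the eigenvariable of $G_j$, if it has one, occurs in no assumption in force. In the first case $\neg G_j$ gives $A(z_j)$ and $\neg\forall xA$. In the second it gives $\exists xA$ and $A(z_j)\to\bot$. In the other cases $G_j$ is provable.

Use the notation $[X]$ for the formulas $G_j$. The formula $\neg[\{0,\dots,m\}]$ has a script without quantifier rules, with $O(n)$ steps and weight $O(W\log n)$. It assumes and splits the conjunction, and then follows the given script, replacing the quantifier inferences by modus ponens with the $G_j$. We rewrite this script by Theorem~\ref{upM} or~\ref{upK}. Their proofs only substitute formulas into propositional rules, so they apply. It remains to remove $G_m,\dots,G_1$.

Choose powers of two $1=k_0<k_1<\dots<k_h$ with $k_h>m$. The following procedure starts from $\neg[X]$, where $X$ lies in a dyadic interval of length $k_l$. If $l=0$ and $X=\{j\}$, it derives $\bot$ as above, or $A_n$ when $j=0$. If $l>0$, it repeats the following as long as $X$ meets more than one dyadic interval of length $k_{l-1}$. Let $Y$ be the part of $X$ in the last such interval, and let $X'=X\setminus Y$.
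\begin{enumerate}
\item Derive $[X']\wedge[Y]\to[X]$, and hence $\neg([X']\wedge[Y])$.
\item Assume $[X']$, derive $\neg[Y]$, and obtain $\bot$ by the procedure at level $l-1$.
\item Discharge to obtain $\neg[X']$, and replace $X$ by $X'$.
\end{enumerate}
It then passes the remaining set to level $l-1$. When $G_j$ is removed, the assumptions in force involve only smaller indices, so the eigenvariable condition holds.

In (1), split $X$ into $X_0,X_1$ as in the definition of $[X]$. Either $[X]=[X']\wedge[Y]$, or the implication follows by a fixed rule from the corresponding one for $X_1$. So (1) is a chain of $O(\log(k_l/k_{l-1}))$ constant blocks with $O(1)$ live statements. There are $m$ repetitions in total, hence $O(n\log n)$ steps, each cited $O(1)$ times. Only one assumption per level stays live during (2), so the memory is $h+O(1)$.

For the memory bound take $k_l=B^l$, where $B\ge2$ is the least power of two with $B^{M-c}>m$, and take $h$ minimal. Each level has weight $O(WB\log B)$, so the total is $O(WB\log n)$, with $B=O(W^{1/(M-c)})$.

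For the distance bound take the lengths $1,2,4,\dots,k$, followed by one length greater than both $k$ and $m$. Here $k$ is a power of two with $k=\Theta(K)$. Below the top level each repetition has $O(1)$ steps of its own, and these levels have weight $O(W\log n)$ together. At the top level there are $O(n/K)$ repetitions, each of weight $O(W\log n)$ apart from the recursion. Their parts (2) and (3) form blocks of $O(k)$ steps, which is at most $K/4$ for a suitable $k$. Lemma~\ref{refresh} with $V=O(W)$ completes the proof.
\end{proof}

\section{Conclusion}\label{concl}

The 3rd and 4th MIL are both NP-complete as reordering problems, but they behave very differently under rewriting. Constant memory and total distance $O(n\log n)$ can be achieved together with weight $O(W^{1+\varepsilon})$. A constant bound on every single distance can cost a nearly quadratic number of symbols. This is a reason to prefer memory and total distance as goals for tools that restructure proofs.

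The rewritten scripts contain long conjunctions, and we do not claim that a human reader would prefer them. The results describe what the criteria permit. They also say nothing about approximating the reordering problems of \cite{Pak}.

Several questions remain. For fixed $M$ the exact exponent lies between $1+1/M$ and $1+1/(M-c)$. The upper bounds start from the weight of the given script, and we do not know whether they hold with its size instead. Finally, the lower bounds are proved for a finite set of schematic rules. They do not cover definitions, instantiation of proved lemmas, or a checker such as Mizar's, which can accept a large propositional argument in one step.

\end{document}
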